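# Optimal Clamping of Attractive Models Has Cubic Error for TRW and Mean Field, and Quartic Error for Bethe

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how far clamping can improve variational estimates of the log-partition function of attractive binary pairwise models in the worst case. Suppose that all but $m$ of the $n$ variables may be clamped, where $m\ge 3\log n$. The minimax error is $\Theta(m^3/n^2)$ for naive mean field and for TRW, and $\Theta(m^4/n^3)$ for the Bethe approximation. The lower bounds hold for every adaptive scheme that sums at most $2^{n-m}$ sub-partition functions. The upper bounds place no restriction on topology, edge strengths or singleton potentials, and one efficient selection method attains all three. By comparison, the maxW heuristic has worst-case error $\Theta(m)$, and random selection has worst-case mean field error $\Theta(m^2/n)$. We also show that the guarantees fail once repulsive edges are allowed.

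## 1 INTRODUCTION

The partition function of an undirected graphical model is usually intractable, and is often estimated by variational methods. Three standard choices are the *naive mean field* approximation (MF), the *tree-reweighted* approximation (TRW, Wainwright et al., 2005), and the *Bethe* approximation (Yedidia et al., 2005). Each can be combined with *clamping*: fix some variables in every possible way, approximate each resulting sub-model, and add up the estimates.

Weller and Jebara (2014) showed that clamping never worsens the Bethe estimate of an attractive binary pairwise model. Weller and Domke (2016) showed the same for MF and TRW on all pairwise models. They also proposed heuristics for selecting variables, and found empirically that singleton information helps. Their theorems give the direction of the change but not its size. This leaves two questions: how small must the error become after a given number of clamps, and how much could a better selection method gain?

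We answer both in the worst case over attractive binary models. The table gives the order of the error in the log-partition function when all but $m$ of $n$ variables may be clamped.

| Models and selection | MF | TRW | Bethe |
|---|---|---|---|
| Attractive, optimal selection | $m^3/n^2$ | $m^3/n^2$ | $m^4/n^3$ |
| Attractive, maxW | $m$ | $m$ | $m$ |
| Mixed, optimal selection | $m$ | unbounded | unbounded |

The first row is our main result. For the lower bounds, we construct one model on which no adaptive scheme with $2^{n-m}$ sub-models does better (Theorem 4). For the upper bounds, we show that clamping can drive *every* attractive model, however strong its potentials, into a regime with effective coupling $O(m/n)$, except on an exponentially small fraction of its probability mass (Theorem 7). Hence the worst-case number of sub-models needed for any fixed additive error is
$$2^{\,n-\Theta(n^{2/3})}\ \text{ for MF and TRW},\qquad 2^{\,n-\Theta(n^{3/4})}\ \text{ for Bethe}.$$
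We also give models on which the best $n-n^{0.9}$ clamps remove a superpolynomially small part of the MF or Bethe error (Corollary 5). Finally, we show that for MF, random selection is worse than optimal selection by a factor $\Theta(n/m)$ (Theorem 12).

### 1.1 Related Work

Monotonicity under clamping was later shown for perturb-and-MAP bounds by Balog et al. (2017). Lou et al. (2017) tighten variational bounds by adaptive search. To our knowledge, the only earlier bound on the error after clamping that holds for all attractive models is the elementary $m\log2$.

Correlation rounding conditions on variables to obtain bounds that depend on the edge weights. In this way Jain et al. (2019) bound the MF error by $O((n\|W\|_F)^{2/3})$. Jain et al. (2018) obtain lower bounds from disjoint copies of a fixed model. Our example also has disjoint blocks, but they must grow and weaken with $n/m$ to withstand adaptive clamping. Cosson and Shah (2021) bound the multiplicative error of a variant of TRW in terms of the topology.

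Goldberg et al. (2021) count independent sets by branching until correlation decay applies, which is close in spirit to §5. Liu and Yin (2026) count bipartite independent sets approximately in time $\exp(\tilde O(n^{1/3}))$ by other means. Our results concern the power of clamping, not the computational complexity of the partition function.

The second-order term in Lemma 1 is the classical correction of Plefka (1982). Lemma 3 uses the loop series (Chertkov and Chernyak, 2006) with the sign argument of Sudderth et al. (2007). Smirnov (2026) bounds conditional covariances of totally positive distributions by passing to a quantum state. Inequality (9) in the Appendix is an argument of that kind, and we claim no novelty for it.

## 2 PRELIMINARIES AND NOTATION

A binary pairwise model is a distribution $p(x)=e^{f(x)-A}$ on $\{0,1\}^n$, where
$$f(x)=f(0)-\sum_i h_ix_i+\sum_{i<j}W_{ij}x_ix_j,\qquad A=\log\sum_xe^{f(x)}.$$
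We take $W$ symmetric with zero diagonal, and absent edges have weight zero. The model is *attractive* if all $W_{ij}\ge0$, and *mixed* otherwise. Write $f^*=\max_xf(x)$ and $W(S)=\sum_{i<j\in S}W_{ij}$. The *degree* of a vertex means its weighted degree.

Logarithms are natural. The positive constants $c$, and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute. Throughout, $n$ exceeds an absolute constant and $m$ is an integer with $3\log n\le m\le n$.

The *local polytope* $\mathbb L$ consists of singleton and pairwise distributions $\mu_i,\mu_{ij}$ with consistent marginals. We extend $f$ linearly to $\mathbb L$. With $H$ the entropy and $I_{ij}$ the mutual information of $\mu_{ij}$, put
$$F_\rho(\mu)=f(\mu)+\sum_iH(\mu_i)-\sum_{i<j}\rho_{ij}I_{ij}(\mu).$$

**Naive mean field MF.** $\tilde A_M$ is the maximum of $f(\mu)+\sum_iH(\mu_i)$ over product distributions.

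**Bethe approximation.** $\tilde A_B=\max_{\mathbb L}F_\rho$ with all $\rho_{ij}=1$.

**Tree-reweighted approximation TRW.** $\tilde A_T=\min_\rho\max_{\mathbb L}F_\rho$, where $\rho$ ranges over the convex hull of forests. This hull is given by $\rho\ge0$ and $\sum_{i<j\in S}\rho_{ij}\le|S|-1$ for all nonempty $S$ (Edmonds, 1971). Since $F_\rho$ is nonincreasing in $\rho$, using spanning trees gives the same minimum.

All three estimates, like $A$, are additive over connected components. For a method $\bullet\in\{M,T,B\}$, write $\mathrm{err}_\bullet=|\tilde A_\bullet-A|$.

Round $\mu\in\mathbb L$ by setting $x_i=\mathbf 1[\mu_i(1)>t]$ with one uniform $t\in[0,1]$. Taking the expectation of $f$ gives
$$f(\mu)+\sum_{i<j}W_{ij}\min\{\mu_{ij}(0,1),\mu_{ij}(1,0)\}\le f^*.\tag{1}$$
Ruozzi (2012) proved that $\tilde A_B\le A$ for attractive models. With (1) and the standard variational bounds, every attractive model on $r$ variables therefore satisfies
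$$f^*\le\tilde A_M\le\tilde A_B\le A\le\tilde A_T\le f^*+r\log2.\tag{2}$$

### 2.1 Clamping Trees and Related Definitions

A *clamping tree* $\tau$ is a decision tree in which each internal node clamps one variable to its two values. Different branches may clamp different variables. Each leaf $\ell$ is a subcube, and carries the restriction $f_\ell$ of $f$ to its *free* variables. Define
$$\tilde A^\tau_\bullet=\log\sum_\ell\exp\tilde A_\bullet(f_\ell),\qquad \mathrm{err}^\tau_\bullet=|\tilde A^\tau_\bullet-A|.$$
Clamping a fixed set of $n-m$ variables gives a tree with $2^{n-m}$ leaves.

Let $\mathrm{err}_\bullet(\ell)$ be the error on $f_\ell$, and draw $\ell$ with probability $p(\ell)$. For attractive models, (2) and Jensen's inequality give
$$\begin{aligned}\mathrm{err}^\tau_\bullet&=-\log\mathbb E\,e^{-\mathrm{err}_\bullet(\ell)}\le\mathbb E\,\mathrm{err}_\bullet(\ell)\quad(\bullet=M,B),\\ \mathrm{err}^\tau_T&=\log\mathbb E\,e^{\mathrm{err}_T(\ell)}\ge\mathbb E\,\mathrm{err}_T(\ell).\end{aligned}\tag{3}$$
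Rare leaves can thus dominate the TRW error, so §5 needs exponentially small failure probabilities.

We denote the target rates by
$$R_M=R_T=m^3/n^2,\qquad R_B=m^4/n^3.$$

## 3 NEW RESULTS FOR WEAKLY COUPLED MODELS

Clamping never changes the weight of a surviving edge, so we cannot hope to make all weights small. Instead we measure each edge against the singleton potentials at its ends. Put
$$a_i=\max\{1,h_i\},\qquad\omega_{ij}=\frac{W_{ij}}{\max\{a_i,a_j\}}.$$
Call an attractive model *$\delta$-weak* if $\sum_j\omega_{ij}\le\delta$ for every $i$.

We expand around an MF maximizer $q$, with means $q_i$. It is interior and satisfies $\operatorname{logit}q_i=-h_i+\sum_jW_{ij}q_j$. Set
$$\xi_i=x_i-q_i,\quad v_i=q_i(1-q_i),\quad Q=\sum_{i<j}W_{ij}\xi_i\xi_j,\quad V=\sum_{i<j}W_{ij}^2v_iv_j.$$
Stationarity gives $f(x)-\log q(x)=\tilde A_M+Q(x)$. Hence
$$A=\tilde A_M+\log\mathbb E_q\,e^Q,\tag{4}$$
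$$F_\rho(\mu)=\tilde A_M-\sum_i\mathrm{KL}(\mu_i\|q_i)+\sum_{i<j}\big(W_{ij}\mathbb E_\mu[\xi_i\xi_j]-\rho_{ij}I_{ij}\big).\tag{5}$$

For $\lambda_{ij}\in[0,1]$, let $\mu_{ij}$ have density $1+\lambda_{ij}\xi_i\xi_j$ with respect to $q_i\otimes q_j$. This defines a point of $\mathbb L$ with singleton marginals $q_i$. Since $(1+u)\log(1+u)\le u+u^2/2+|u|^3/2$ on $[-1,1]$, equation (5) yields
$$\max_{\mathbb L}F_\rho\ge\tilde A_M+\sum_{i<j}v_iv_j\Big(W_{ij}\lambda_{ij}-\rho_{ij}\frac{\lambda_{ij}^2+\lambda_{ij}^3}2\Big).\tag{6}$$

We first treat models whose $a_i$ are not too large, then remove that restriction.

**Lemma 1.** *A $\delta$-weak model on $r$ variables with all $a_i\le1/\delta$ satisfies*
$$\tilde A_T\le\tilde A_M+O(\delta^2r),\qquad\tilde A_B\ge\tilde A_M+\tfrac12V-O(\delta^3r),\qquad A=\tilde A_M+\tfrac12V+O(\delta^3r).$$

*Proof.* The hypotheses give $\sum_jW_{ij}\le1$, so $v_i\le e^{1-a_i}$. We repeatedly use $W_{ij}\le\omega_{ij}a_ia_j$, and $a_i^kv_i^{1/3}=O(1)$ for fixed $k$.

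*TRW.* Take $\rho=\omega/\delta$. Its degrees are at most 1, so it lies in the forest polytope. On edges of positive weight, put $w_{ij}=W_{ij}/\rho_{ij}=\delta\max\{a_i,a_j\}\le1$. We have
$$\mathrm{KL}(\mu_{ij}\|q_i\otimes q_j)=I_{ij}+\mathrm{KL}(\mu_i\|q_i)+\mathrm{KL}(\mu_j\|q_j).$$
So by (5) and the degree bound, every $\mu\in\mathbb L$ satisfies
$$\begin{aligned}F_\rho(\mu)-\tilde A_M&\le\sum_{i<j}\rho_{ij}\big(w_{ij}\mathbb E_\mu[\xi_i\xi_j]-\mathrm{KL}(\mu_{ij}\|q_i\otimes q_j)\big)\\&\le\sum_{i<j}\rho_{ij}\log\mathbb E_qe^{w_{ij}\xi_i\xi_j}\le\sum_{i<j}\rho_{ij}w_{ij}^2v_iv_j=O(\delta^2r).\end{aligned}$$

*Bethe.* Use (6) with $\lambda=W$, noting that $\sum_{i<j}W_{ij}^3v_iv_j=O(\sum_{i<j}\omega_{ij}^3)=O(\delta^3r)$.

*True value.* Let $g(t)=\log\mathbb E_qe^{tQ}$ for $t\in[0,1]$. Expectations and norms below refer to the distribution proportional to $qe^{tQ}$. Put $u_i=\sum_jW_{ij}\xi_j$ and $\bar u_i=\sum_jW_{ij}|\xi_j|\le1$.

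The conditional log-odds of $x_i$ are $\operatorname{logit}q_i+tu_i$. Within distance 1 of $\operatorname{logit}q_i$, the first two derivatives of the logistic function are at most $ev_i$ in absolute value. Therefore
$$\mathbb E[\xi_i\mid x_{-i}]=tv_iu_i+O(v_iu_i^2)=O(v_i\bar u_i).\tag{7}$$
Since $\xi_j^2=v_j+(1-2q_j)\xi_j$, this gives $\mathbb E\xi_j^2=v_j+O(v_j\mathbb E\bar u_j)=O(v_j)$. Thus $\|\xi_j\|_3=O(v_j^{1/3})$. Minkowski's inequality then gives
$$\|\bar u_i\|_3=O(\delta a_i),\qquad\text{and so}\qquad\mathbb E\xi_j^2=v_j+O(\delta a_jv_j).$$
The variable $u_i-W_{ij}\xi_j$ does not depend on $x_j$ and is bounded in absolute value by $\bar u_i$. By (7),
$$\mathbb E[\xi_j(u_i-W_{ij}\xi_j)]=O(v_j\mathbb E[\bar u_i\bar u_j])=O(\delta^2a_ia_jv_j).$$
Consequently
$$\mathbb Eu_i^2=\sum_jW_{ij}^2\,\mathbb E\xi_j^2+\sum_jW_{ij}\,\mathbb E[\xi_j(u_i-W_{ij}\xi_j)]=\sum_jW_{ij}^2v_j+O(\delta^3a_i^2).$$
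Applying (7) once more,
$$2g'(t)=\sum_i\mathbb E[\xi_iu_i]=\sum_i\big(tv_i\mathbb Eu_i^2+O(\delta^3a_i^3v_i)\big)=2tV+O(\delta^3r).$$
Integrate over $[0,1]$ and use (4). ∎

**Theorem 2.** *Every $\delta$-weak model on $r$ variables has $\mathrm{err}_M+\mathrm{err}_T=O(\delta^2r)$ and $\mathrm{err}_B=O(\delta^3r)$.*

*Proof.* By (2), we may assume $\delta\le1/2$. Call $j$ *heavy* if $a_j>1/\delta$, in which case $a_j=h_j$. Let $f'$ be the model obtained by fixing all heavy variables to 0. Lemma 1 applies to $f'$. Restricting the maximizations shows that $\tilde A_M(f)\ge\tilde A_M(f')$ and $\tilde A_B(f)\ge\tilde A_B(f')$.

Charge each edge with a heavy end to an end $j$ with the larger $a_j$. Then $W_{ij}\mu_{ij}(1,1)\le\omega_{ij}h_j\mu_j(1)$, so for all $\mu\in\mathbb L$,
$$f(\mu)\le f'(\mu)-\tfrac12\sum_{j\text{ heavy}}h_j\mu_j(1).$$
For $A$, use subadditivity of entropy. For $\tilde A_T$, use the optimal $\rho$ of $f'$, extended by zero. In both cases the value for $f$ exceeds the value for $f'$ by at most
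$$\sum_{j\text{ heavy}}\log(1+e^{-h_j/2})\le re^{-1/(2\delta)}=O(\delta^3r).$$
The result follows from Lemma 1 and (2). ∎

## 4 LOWER BOUNDS FOR EVERY CLAMPING TREE

Our example consists of weak cliques, large enough that most free variables must share a clique with several others. The key Lemma bounds the error on one clique.

**Lemma 3.** *There are absolute constants $\beta\in(0,1/2]$ and an integer $s_0\ge3$ with the following property. If $s\ge s_0$, $0<w\le\beta/s$ and $|\theta|\le1/4$, then the model*
$$f(x)=\theta\sum_{i=1}^sx_i+w\sum_{i<j}(x_i-\tfrac12)(x_j-\tfrac12)$$
*has $\mathrm{err}_M\ge csw^2$, $\mathrm{err}_T\ge csw^2$ and $\mathrm{err}_B\ge csw^3$.*

*Proof.* All conditional log-odds lie in $[-1/2,1/2]$. Hence $a_i=1$, the model is $sw$-weak, and $1/5\le v_i\le1/4$.

*MF.* By (2), and (6) with $\lambda_{ij}=w$,
$$A\ge\tilde A_B\ge\tilde A_M+\binom s2\frac{w^2-w^3}{50}.$$

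*TRW.* Every admissible $\rho$ has total weight at most $s-1$. Using (6) with $\lambda_{ij}=\lambda=sw/4$,
$$\tilde A_T-\tilde A_M\ge\frac{w\lambda s(s-1)}{50}-\frac{\lambda^2(s-1)}{16}\ge\frac{s^2(s-1)w^2}{1000}.$$
Lemma 1 gives $A-\tilde A_M\le s^2w^2/64+O(\beta s^3w^2)$. For $\beta$ small and $s_0$ large, the difference is at least $cs^3w^2$.

*Bethe.* For strictly positive factors, a Bethe maximizer is interior and arises from a fixed point of belief propagation (Yedidia et al., 2005). In log-odds form, the fixed point equations are
$$u_{i\to j}=\varphi\Big(\theta+\sum_{k\ne i,j}u_{k\to i}\Big),\qquad\varphi(t)=\log\frac{1+e^{t+w/2}}{e^t+e^{w/2}}.$$
Here $|\varphi|\le w/2$ and $0\le\varphi'\le w/4$. The update is a contraction in the maximum norm, so its fixed point is unique and symmetric.

Thus all singleton beliefs have a common mean $b$. Each $\mu_{ij}$ is proportional to $\exp\big(t(x_i+x_j)+w(x_i-\frac12)(x_j-\frac12)\big)$ with $|t|\le1/2$. Its covariance is $(e^w-1)\mu_{ij}(0,1)\mu_{ij}(1,0)\ge cw$.

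Write $\zeta_i=x_i-b$, $v=b(1-b)$ and $\mu_{ij}=\mu_i\mu_j(1+\lambda\zeta_i\zeta_j)$. The covariance equals $\lambda v^2$, so $\lambda v\ge cw$. At the fixed point,
$$e^{f(x)}=e^{\tilde A_B}\prod_i\mu_i(x_i)\prod_{i<j}(1+\lambda\zeta_i\zeta_j).$$
Summing over $x$ gives the loop series, a sum over edge sets $J$:
$$e^{A-\tilde A_B}=\sum_J\lambda^{|J|}\prod_i\mathbb E_{\mu_i}\big[\zeta_i^{\deg_J(i)}\big].$$
Every odd central moment of $\mu_i$ vanishes or has the sign of $1-2b$. Every $J$ has an even number of vertices of odd degree, so all terms are nonnegative. Fix $\lfloor s/3\rfloor$ vertex-disjoint triangles and keep only their unions. This gives $e^{A-\tilde A_B}\ge(1+(\lambda v)^3)^{\lfloor s/3\rfloor}$. ∎

**Theorem 4.** *There is an attractive model on $n$ variables such that every clamping tree with at most $2^{n-m}$ leaves has $\mathrm{err}^\tau_\bullet\ge cR_\bullet$ for each of MF, TRW and Bethe.*

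*Proof.* Split the variables into $k=\lfloor m/(4s_0)\rfloor$ blocks of size at most $d=\lceil n/k\rceil$. Put $w=\beta/d=\Theta(m/n)$ and
$$f(x)=w\sum_{i<j\text{ in the same block}}(x_i-\tfrac12)(x_j-\tfrac12).$$

At any leaf, each block has the form in Lemma 3, up to an additive constant. Blocks with fewer than $s_0$ free variables contain at most $m/4$ free variables in total. By (2), the errors of different blocks have the same sign, so they add. Hence every leaf with at least $m/2$ free variables has error at least $\Delta=cR_\bullet$.

It remains to show that an unbalanced tree cannot put most of the mass in deeper leaves. Let $D$ be the union of the leaves with fewer than $m/2$ free variables, and let $\nu$ be the uniform distribution. Then $\nu(D)\le2^{n-m}2^{m/2-n}=2^{-m/2}$.

For one block, let $\Sigma=\sum_i(x_i-\frac12)$. The block contributes at most $w\Sigma^2$ to $2f$. With $z$ a standard Gaussian,
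$$\mathbb E_\nu e^{w\Sigma^2}\le\mathbb E\cosh^d\!\big(z\sqrt{w/2}\big)\le\mathbb Ee^{\beta z^2/4}\le\sqrt2.$$
Since $\mathbb E_\nu f=0$, we have $\mathbb E_\nu e^f\ge1$, and so $\mathbb E_\nu(p/\nu)^2\le2^{k/2}$. Cauchy–Schwarz gives
$$\pi:=p(D)\le(2^{-m/2}2^{k/2})^{1/2}\le2^{-m/8}.$$

For TRW, (3) now gives error at least $(1-\pi)\Delta\ge\Delta/2$. For MF and Bethe, it gives error at least $\psi(\Delta)$, where $\psi(t)=-\log(\pi+(1-\pi)e^{-t})$. This function is concave with $\psi(0)=0$. At $t_0=(m/8)\log2$ we have $\psi(t_0)\ge t_0-\log2\ge t_0/2$. Since $R_\bullet\le m$, we may reduce $c$ so that $\Delta\le t_0$. Then $\psi(\Delta)\ge\Delta/2$. ∎

Using local optima for MF or Bethe, or unoptimized weights for TRW, can only increase these errors.

### 4.1 Models on Which Clamping Stalls

One might hope that many clamps must at least remove a fixed fraction of the initial error. One extra variable rules this out for MF and Bethe.

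**Corollary 5.** *Fix $\bullet\in\{M,B\}$, and let $\Delta=cR_\bullet$ be the bound in Theorem 4. There is an attractive model on $n+1$ variables with $\mathrm{err}_\bullet\ge\Delta/2-2e^{-\Delta/2}$, on which no tree with at most $2^{n-m}$ leaves reduces the error by more than $2e^{-\Delta/2}$.*

*Proof.* Take $f$ from Theorem 4, with log-partition function $A$. For $K>0$, define the attractive model
$$f'(x_0,x)=f(x)+(1-x_0)\Big(A-\frac\Delta2-f(0)-K\sum_ix_i\Big).$$
The all-zero configuration has weight $e^{A-\Delta/2}$, so $\tilde A_\bullet(f')\ge A-\Delta/2$. Choose $K$ so large that the other configurations with $x_0=0$ have total weight at most $e^{A-\Delta}$.

Given $\tau$, also clamp $x_0$ at every leaf where it is free. This cannot decrease the MF estimate (Weller and Domke, 2016), or the Bethe estimate of an attractive model (Weller and Jebara, 2014). The leaves with $x_0=1$ form a tree for $f$ with at most $2^{n-m}$ leaves, so they contribute at most $e^{A-\Delta}$. The other leaves contribute at most their true weight. Therefore
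$$\tilde A_\bullet^\tau(f')\le A-\Delta/2+\log(1+2e^{-\Delta/2}).$$
This also holds for the trivial tree, while the true value for $f'$ is at least $A$. ∎

For example, $m=\lceil n^{0.9}\rceil$ gives an MF error of $\Omega(n^{0.7})$, of which the best $n-m$ clamps remove only $\exp(-\Omega(n^{0.7}))$.

### 4.2 Mixed Models

On any model, clamping $n-m$ variables leaves MF error at most $m\log2$, because $\tilde A_M\ge f^*$ at each leaf. With repulsive edges, essentially nothing more can be guaranteed.

**Proposition 6.** *Let $f(x)=-K(\sum_ix_i-\lfloor n/2\rfloor)^2$, and let $K\to\infty$. Uniformly over trees with at most $2^{n-m}$ leaves, $\mathrm{err}_M^\tau\ge m\log2-\log(n+1)-o(1)$, while $\mathrm{err}_T^\tau$ and $\mathrm{err}_B^\tau$ tend to infinity.*

*Proof.* At least $2^n/(n+1)$ configurations have $f=0$, and $A\le n\log2$. At each leaf, the MF objective is at most $\sum_i\big(H(q_i)-Kq_i(1-q_i)\big)$, whose maximum is $o(1)$. This proves the first claim.

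Since $2^m>2(n+1)$, some leaf contains three configurations with $f=0$. Its model is $-K(\sum_{i=1}^sx_i-t)^2$ with $s\ge3$ and $1\le t\le s-1$. Let every $\mu_{ij}$ be uniform on $\{(0,1),(1,0)\}$. Then $f_\ell(\mu)=K(t(s-t)-s/2)\ge K/2$, and the entropy terms are bounded independently of $K$. ∎

## 5 AN OPTIMAL METHOD TO SELECT WHICH VARIABLES TO CLAMP

We now show that no attractive model is harder than the example in Theorem 4, up to constant factors.

**Theorem 7.** *There is a randomized selection method, taking polynomial time per node, that builds for every attractive model a tree of depth at most $n-m$ with $\mathbb E\,\mathrm{err}^\tau_\bullet=O(R_\bullet)$ for each of MF, TRW and Bethe. In particular, a single tree attains all three bounds.*

By Theorem 2, it is enough to reach $O(m/n)$-weak leaves with $\Theta(m)$ free variables, outside a set of sufficiently small mass. We make no attempt to optimize constants. Set
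$$\alpha=1/2100,\qquad\varepsilon=\alpha/10,\qquad N=10^4m.$$
If $m$ is at least any fixed fraction of $n$, then clamping any $n-m$ variables suffices, by (2) and (3). So assume $N\le n/10$. Define
$$G=\{x:f(x)\ge f^*-3n\},\qquad\text{so that}\qquad p(G^c)\le2^ne^{-3n}\le e^{-2n}.$$

### 5.1 Testing the TRW Entropy

One TRW computation at high temperature divides the problem into two cases.

**Lemma 8.** *For any attractive model, in polynomial time we can either (i) find a set $P$ with $|P|\ge cn$ and $W(P)=O(n)$, or (ii) certify that $|G|\le e^{4\varepsilon n+1}$.*

*Proof.* For a spanning tree $\mathcal T$, let $H_{\mathcal T}(\mu)=\sum_iH(\mu_i)-\sum_{ij\in\mathcal T}I_{ij}$. This is the entropy of a root plus the conditional entropy of each other variable given its parent. It is therefore concave on $\mathbb L$, and it bounds from above the entropy of any distribution with marginals $\mu$.

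Put $H_*=\min_{\mathcal T}H_{\mathcal T}$, which is evaluated by a maximum spanning tree computation. Find $\mu\in\mathbb L$ that maximizes the concave function $\varepsilon f+H_*$ to within 1. Comparison with the marginals of the model $\varepsilon f$ gives
$$\varepsilon f(\mu)+H_*(\mu)+1\ge\log\sum_xe^{\varepsilon f(x)}\ge\varepsilon f^*.\tag{8}$$

Suppose $H_*(\mu)\le\varepsilon n$. By (1) and (8), $\log|G|+\varepsilon(f^*-3n)\le\varepsilon f^*+\varepsilon n+1$. This is (ii).

Otherwise, fix a constant $\eta\in(0,1/2)$ whose binary entropy is at most $\varepsilon/2$. Join $i$ and $j$ whenever $\mu_{ij}(x_i\ne x_j)\le\eta$, and suppose this graph has $k$ components. Extend a spanning forest of it to a spanning tree $\mathcal T$. Fano's inequality gives
$$\varepsilon n<H_{\mathcal T}(\mu)\le k\log2+\varepsilon n/2,$$
so $k\ge\varepsilon n/2$.

Choose one variable from each component. Among these, some set $P$ of size at least $\eta k/3$ has all its means $\mu_i(1)$ in an interval of length $\eta/2$. For distinct $i,j\in P$, the numbers $\mu_{ij}(0,1)$ and $\mu_{ij}(1,0)$ sum to more than $\eta$ and differ by at most $\eta/2$. Both therefore exceed $\eta/4$. By (1) and (8),
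$$\frac\eta4W(P)\le f^*-f(\mu)\le\frac{n\log2+1}\varepsilon.$$
This is (i). ∎

### 5.2 High Entropy: Restricting maxW

In case (i), we may assume $|P|\ge2m$. Clamp everything outside $P$. Then repeatedly clamp a variable of largest $W$-degree among the free variables, until $m$ remain. This is the maxW heuristic of Weller and Jebara (2014), restricted to $P$.

With $r$ variables free, one step multiplies the remaining total weight by at most $1-2/r$. When $2m$ variables remain, their total weight is therefore at most $W(P)(2m/|P|)^2=O(m^2/n)$. Each of the last $m$ steps removes weight at least equal to the final maximum degree, so that degree is $O(m/n)$.

Since $\omega\le W$, every leaf is $O(m/n)$-weak. Theorem 2 and (3) prove Theorem 7 in this case.

### 5.3 Low Entropy: Using Singleton Potentials

In case (ii), there may be no large set with small edge weights. We show that the *relative* weights $\omega$ are nevertheless small on average.

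For a configuration $x$ and variables $i,j$ with $x_i=x_j=0$, put
$$h_i(x)=f(x)-f(x+e_i),\quad a_i(x)=\max\{1,h_i(x)\},\quad\omega_{ij}(x)=\frac{W_{ij}}{\max\{a_i(x),a_j(x)\}},$$
where $e_i$ is the $i$th unit vector.

**Lemma 9.** *(a) If $x\in G$, then $\sum_{i<j:\,x_i=x_j=0}\omega_{ij}(x)\le4n$.*

*(b) In the sub-model at any node containing $x$, free variables with $x_i=x_j=0$ have $\omega_{ij}\le\omega_{ij}(x)$.*

*Proof.* For $t\in[0,1)$, let $S_t=\{i:x_i=0,\ 1/a_i(x)>t\}$. Since $x\in G$,
$$W(S_t)-\sum_{i\in S_t}h_i(x)=f(x+\mathbf 1_{S_t})-f(x)\le3n.$$
Integrating over $t$ gives $\sum\omega_{ij}(x)\le3n+\sum_{i:x_i=0}h_i(x)/a_i(x)\le4n$.

For (b), the singleton coefficients of the sub-model are $h_i(y)$, where $y\le x$ is obtained from $x$ by setting all free variables to 0. Attractiveness gives $h_i(y)\ge h_i(x)$. ∎

The method cannot see $\omega(x)$, because it does not know the values of the free variables. Moreover, each clamp can increase the relative weights that remain. The following procedure deals with both difficulties. Put
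$$\gamma=\frac{80N}{\alpha^2n},\qquad\delta=200\gamma=O(m/n).$$

1. Clamp a uniformly random set $S$ of $\lceil n/2\rceil$ variables.
2. In each resulting sub-model, compute a MAP configuration $z$ by minimum cut. After exchanging the labels 0 and 1 of all variables if necessary, at least $n/5$ free variables have $z_i=0$. Choose a uniformly random set $U$ of $N$ of these, and clamp all other free variables.
3. Repeat the following at most $N/4$ times on each branch. If the current sub-model is $\delta$-weak, make it a leaf. Otherwise, take $i$ with $\sum_j\omega_{ij}>\delta$, draw a free $j$ with probability proportional to $\omega_{ij}$, and clamp both.
4. If all $N/4$ rounds were used, clamp until $m$ variables remain, and call the resulting leaves *failed*.

Exchanging all labels preserves $W$ and all three approximations. The tree has depth at most $n-m$.

**Lemma 10.** *In case (ii), each fixed $x\in G$ lies in a failed leaf with probability at most $3e^{-2m}$.*

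*Proof.* We follow the branch containing $x$.

*Step 1.* A configuration at Hamming distance at least $\alpha n$ from $x$ agrees with it on $S$ with probability at most $2^{-\alpha n}$. Since $n\ge10^5m$, the probability that some such configuration in $G$ does so is at most
$$e^{4\varepsilon n+1}2^{-\alpha n}\le e^{1-\alpha n/4}\le e^{-2m}.$$
Assume none does. As $f(z)\ge f(x)$, we have $z\in G$, so $z$ and $x$ differ in fewer than $\alpha n$ places.

*Step 2.* Among the candidates for $U$, let $D$ contain those with $x_i=1$, and those with $x_i=0$ whose $\omega(x)$-degree exceeds $8/\alpha$. By Step 1 and Lemma 9(a), $|D|\le2\alpha n$.

Draw $U$ one variable at a time. Each draw is uniform over at least $n/10$ candidates. Call a draw *bad* if it lies in $D$, or if its total $\omega(x)$-weight to earlier draws outside $D$ exceeds $\gamma$.

Given the past, the first event has probability at most $20\alpha$. The weight in the second, taken as zero on $D$, has expectation at most $(8N/\alpha)/(n/10)=\alpha\gamma$. By Markov's inequality, a draw is bad with conditional probability at most $21\alpha=1/100$. By binomial domination and Hoeffding's inequality, more than $N/50$ draws are bad with probability at most $e^{-2N/10^4}=e^{-2m}$. Assume this does not happen.

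The other draws span total weight at most $\gamma N$. So at most $N/50$ of them have degree above $100\gamma=\delta/2$ among themselves. We obtain a set $Y\subseteq U$ with $|Y|\le N/25$, such that $x$ vanishes on $U\setminus Y$ and all $\omega(x)$-degrees within $U\setminus Y$ are at most $\delta/2$.

*Step 3.* Consider a round that selects $i\notin Y$. By Lemma 9(b), the current weight from $i$ to free variables outside $Y$ is at most $\delta/2$. Its total weight exceeds $\delta$, so $j\in Y$ with probability at least $1/2$.

Thus every round clamps a new element of $Y$ with conditional probability at least $1/2$. The probability of using all $N/4$ rounds is at most
$$\Pr\big[\mathrm{Bin}(N/4,1/2)\le N/25\big]\le e^{-N/20}\le e^{-2m}.\qquad∎$$

*Proof of Theorem 7.* Case (i) was settled in §5.2. In case (ii), let $\phi$ be the $p$-mass of the failed leaves. Lemma 10 gives $\mathbb E\phi\le3e^{-2m}+p(G^c)\le4e^{-2m}$.

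Failed leaves have error at most $m\log2$, by (2). All other leaves are $\delta$-weak with at most $N$ variables, so they have error $O(R_\bullet)$ by Theorem 2. For all three methods, (3) gives
$$\mathrm{err}_\bullet^\tau\le O(R_\bullet)+2^m\phi.$$
Finally, $2^m\mathbb E\phi\le4e^{-m}\le4n^{-3}\le4R_\bullet$. Averaging $\sum_\bullet\mathrm{err}^\tau_\bullet/R_\bullet$ shows that a single tree attains all three bounds. ∎

## 6 COMPARISON WITH SIMPLER SELECTION METHODS

Weller and Domke (2016) observed that maxW can waste clamps on variables that are already effectively fixed. In the worst case, this costs the entire improvement over the elementary bound.

**Proposition 11.** *Let maxW select $n-m$ variables, with ties broken by index. For each of MF, TRW and Bethe, the worst-case error over attractive models is $\Theta(m)$.*

*Proof.* The upper bound follows from (2) and (3). For the lower bound, take $\lfloor m/s_0\rfloor$ disjoint cliques whose sizes differ by at most one, with all edge weights $w=\beta/(2s_0)$. The heuristic always selects from a largest remaining clique, so it leaves between $s_0$ and $2s_0$ free variables in each.

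Its choices do not depend on the singleton potentials. Choose these so that the leaf where all clamped variables equal 0 consists of cliques as in Lemma 3, with $\theta=0$. All three errors at that leaf are $\Omega(m)$. Now let $h_i\to\infty$ for every clamped variable. The mass of this leaf tends to 1, and the errors at other leaves stay bounded. The claim follows from (3). ∎

Stripping the graph to its core, by repeatedly deleting vertices with one neighbor, has no effect on this example. For MF, ignoring the model altogether does better than maxW, although it is not optimal.

**Theorem 12.** *Clamp a uniformly random set of $n-m$ variables. Every attractive model has $\mathbb E\,\mathrm{err}^\tau_M\le5m^2/n$, and some attractive model has $\mathbb E\,\mathrm{err}^\tau_M\ge cm^2/n$.*

The proof is given in the Appendix.

## 7 CONCLUSION

We have found the minimax rates of clamping for MF, TRW and Bethe on attractive binary pairwise models. Three lessons follow.

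- No selection heuristic, even with adaptive and unbalanced search, can guarantee error $o(n)$ using $2^{(1-c)n}$ sub-models for a fixed $c>0$.
- Selection still matters. For MF, the worst-case errors of maxW, random selection and optimal selection are separated by successive factors of $n/m$. The optimal method uses singleton information, in line with the experiments of Weller and Domke (2016).
- Under optimal clamping, Bethe gains one further factor of $m/n$ over MF and TRW.

These are worst-case statements with large constants, and they do not conflict with the benefit of a few clamps on particular models. The upper bounds use global optima for MF and Bethe, and TRW weights chosen separately at each leaf. The optimal method is also adaptive. For the best *fixed* set of clamped variables, our results place the worst-case MF error between orders $m^3/n^2$ and $m^2/n$, and we leave its exact order open.

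## APPENDIX: PROOF OF THEOREM 12

For the lower bound, take $\lfloor n/2\rfloor$ disjoint copies of one edge of weight 1. Errors add over the copies. Each copy remains entirely free with probability $m(m-1)/(n(n-1))$, and then contributes a fixed positive error.

For the upper bound, we may assume $m\le n/2$, by (2). Let $X\sim p$, and let $U$ be the set of free variables. Write $x^i$ for $x$ with coordinate $i$ flipped.

**A sum of squares.** For a distribution $\pi$ on $t$ bits, define
$$\kappa_{ij}(\pi)=\sum_y\big(\sqrt{\pi_{00}\pi_{11}}-\sqrt{\pi_{01}\pi_{10}}\big),\qquad\pi_{ab}=\pi(x_i=a,x_j=b,x_{-ij}=y).$$
Expanding the square shows that
$$0\le\sum_x\Big(\sum_i(2x_i-1)\sqrt{\pi(x^i)}\Big)^2=t-4\sum_{i<j}\kappa_{ij}(\pi).\tag{9}$$

**Conditional mutual information.** Consider a positive distribution $\pi$ on two bits with covariance $\sigma=\pi_{00}\pi_{11}-\pi_{01}\pi_{10}\ge0$. We claim that its mutual information is at most $8\kappa$.

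The off-diagonal terms of the mutual information are nonpositive. A diagonal entry $u$ contributes $u\log\frac u{u-\sigma}$, where $u-\sigma$ is a product of marginals and so is at least $u^2$. If $\sigma\le u/2$, this contribution is at most $2\sigma$. Otherwise it is at most $u\log(1/u)\le\sqrt u$. In either case it is at most $2\sigma/\sqrt u$. Since
$$\sigma=\kappa\big(\sqrt{\pi_{00}\pi_{11}}+\sqrt{\pi_{01}\pi_{10}}\big)\le2\kappa\sqrt u,$$
each diagonal entry contributes at most $4\kappa$, proving the claim.

Marginals of log-supermodular distributions are log-supermodular (Karlin and Rinott, 1980). So the claim applies to any two variables of $p$, conditioned on any set of others.

Let $\bar H_t$ be the average of $H(X_i\mid X_S)$ over $|S|=t$ and $i\notin S$. Then $\bar H_t-\bar H_{t+1}$ is the average of $I(X_i;X_j\mid X_S)$. Applying (9) to marginals on $t+2$ variables gives $\bar H_t-\bar H_{t+1}\le4/(t+1)$. By the chain rule,
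$$\mathbb E_U\Big[H(X_U\mid X_{U^c})-\sum_{i\in U}H(X_i\mid X_{-i})\Big]=\sum_{t=n-m}^{n-1}(\bar H_t-\bar H_{n-1})\le\frac{4m^2}n.\tag{10}$$

**A product distribution at each leaf.** Fix $x$ in a leaf $\ell$, and put $r_i=p(x^i)/p(x)$. For each pair $i,j\in U$ with $x_i\ne x_j$ and $W_{ij}>4$, freeze an end with the smaller value of $r$. Flip each unfrozen $i\in U$ independently with probability $r_i/(1+r_i)\le\sqrt{r_i}/2$.

Evaluate the MF objective at this distribution, relative to $f(x)$. Each unfrozen variable contributes $\log(1+r_i)$. Pairs with $x_i=x_j$ contribute nonnegatively. An unfrozen pair with $x_i\ne x_j$ costs at most $W_{ij}\sqrt{r_ir_j}/4$. Freezing $i$ on account of $j$ loses $\log(1+r_i)\le\sqrt{r_ir_j}$. Hence
$$\tilde A_M(f_\ell)\ge f(x)+\sum_{i\in U}\log(1+r_i)-\sum_{\substack{i<j\in U\\x_i\ne x_j}}\min\{W_{ij}/4,1\}\sqrt{r_ir_j}.$$

Now take $x=X$ and average. We have
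$$\mathbb E[A(f_\ell)-f(X)]=H(X_U\mid X_{U^c}),\qquad\mathbb E\log(1+r_i)=H(X_i\mid X_{-i}).$$
The expected cost of a pair $i,j\in U$ is
$$2\min\{W_{ij}/4,1\}\sum_y\sqrt{p_{00}p_{11}}\le3(1-e^{-W_{ij}/2})\sum_y\sqrt{p_{00}p_{11}}=3\kappa_{ij}(p).$$
Each pair lies in $U$ with probability at most $m^2/n^2$. By (9), the total expected cost is at most $m^2/n$. Adding (10) and using (3) gives $\mathbb E\,\mathrm{err}^\tau_M\le5m^2/n$. ∎
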